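# FEATURE SELECTION BY MUTUAL INFORMATION: A THRESHOLD FOR THE NUMBER OF NEAREST NEIGHBORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $m$ out of $d$ features by maximizing a $k$-nearest neighbor estimate of mutual information built on $n$ observations. The model is Gaussian logistic regression with $m\to\infty$ unit coefficients. We assume $d\ge m^2$, $k\le n^a$, $\log n\le m^a$ and $(nk)^a\ge m^2$ for some $a<1$. With probability tending to one, the procedure fails if $k\log n\le c\,m\log d$, and it succeeds if $k\log n\ge C\,m\log d$ and $n\ge(m\log d)^6$. The failure is caused by hubs which the search over subsets itself creates.

**Keywords:** feature selection, mutual information, nearest neighbors, hubs, logistic regression, lower bound.

## 1. Introduction

A natural way to find the factors affecting a discrete response is to maximize an estimate of mutual information over sets of features. Kozhevin [10] did this with the nearest neighbor estimates of [3], [4]. Under regularity conditions he proved consistency for fixed $m$ and $d$ and for $k\propto n^\alpha$ (that is, $k$ of exact order $n^\alpha$), whatever $\alpha\in(0,1)$ is taken. His experiments, with $m\le3$, show that small values of $k$ already work well. We ask how far these conclusions extend as $m$ grows.

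We use the model of those experiments, with responses coded by $\pm1$:
$$X\sim\mathcal N(0,I_d),\qquad \mathsf P(Y=1\mid X)=\Big(1+\exp\Big\{-\sum_{s\in S}X_s\Big\}\Big)^{-1},\qquad S=\{1,\dots,m\}.\tag{1}$$
Put $N:=m\log d$. For $d\ge m^2$ the optimal sample size for recovering an unknown $S$ has order $N$, and ranking marginal correlations attains it [12].

In the range stated in the abstract, we show that the nearest neighbor procedure fails whenever $k\log n\le cN$. This bound is sharp up to a constant factor when $n\ge N^6$. In particular, for $k\propto n^\alpha$ with $\alpha<1/6$ the threshold sample size has order $(N/\log N)^{1/\alpha}$. For fixed $k$ the procedure fails even with $\exp(m^{1-\varepsilon})$ observations.

Sufficient conditions for stepwise nearest neighbor selection are given in [1], [9], [5]. The collapse of a related information estimate to zero in high dimension is proved in [13], and the unreliability of leave-one-out selection on very small samples is examined in [11]. We know of no earlier threshold for $k$ as $m$ grows. Bias of the estimate does not explain the threshold found here: polynomially many observations suffice to rank $S$ above any prescribed competitor (Section 4).

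The explanation involves *hubs*, points of small norm which are neighbors of very many others. They were described in [15]; see [6] for a large deviation analysis of shared neighbors in Gaussian samples. Our observation is that a choice among irrelevant features can turn about $N/\log n$ prescribed observations into hubs. If this number is well above $k$, one can make the most informative observations the neighbors of everybody.

## 2. Identification of relevant factors

Let $(X^i,Y^i)$, $i\le n$, be independent copies of $(X,Y)$. For $L\subset\{1,\dots,d\}$ with $|L|=m$, let $X_L$ be the corresponding subvector. Let $\xi_i(L)$ count the responses equal to $Y^i$ among the $k$ Euclidean nearest neighbors of $X^i_L$ in $\{X^l_L:l\ne i\}$. The estimate of $I(X_L;Y)$ used in [10] equals $n^{-1}\sum_i\log(1+\xi_i(L))$ plus a term not depending on $L$. Hence the collection of selected sets is
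$$\widehat{\mathbb S}_{n,k}=\arg\max_{|L|=m}F(L),\qquad F(L):=\frac1n\sum_{i=1}^n\psi(\xi_i(L)),$$
where $\psi(t):=\log(1+t)-\mathsf E\log(1+\mathrm{Bin}(k,\frac12))$. Note that $|\psi|\le\log(k+1)$ on $[0,k]$.

Suppose $|L\setminus S|=j<m$. Let $u\in\mathbb R^m$ be the normalized indicator of $L\cap S$ and let $V=\langle X_L,u\rangle$. Then (1) can be written as
$$Y=\operatorname{sign}(V+\zeta_j),\qquad \zeta_j=(\Lambda+\sqrt j\,\Xi)/\sqrt{m-j},$$
where $\Lambda$ is standard logistic, $\Xi$ is standard normal, and $\Lambda,\Xi,X_L$ are independent. For $j=m$ take any unit vector $u$ and let $\zeta_m=\pm\infty$ with equal probabilities. The function $\gamma_j(v):=\mathsf E(Y\mid V=v)$ is odd, and $\gamma_j(v)=\mathsf P(|\zeta_j|<v)$ for $v\ge0$.

We write points of $\mathbb R^m$ as $x=(v,w)$, where $v=\langle x,u\rangle$ and $w\in u^\perp$. An observation whose neighbors are sought is called a *query*.

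## 3. Main results

Throughout, $m\to\infty$, the integers $n,k,d$ depend on $m$, and for a fixed $a\in(0,1)$
$$d\ge m^2,\qquad 1\le k\le n^a,\qquad \log n\le m^a,\qquad (nk)^a\ge m^2.\tag{2}$$

**Theorem 1.** *There is $c_*=c_*(a)>0$ such that, under (1) and (2), the inequality $k\log n\le c_*\,m\log d$ implies $\mathsf P(S\in\widehat{\mathbb S}_{n,k})\to0$.*

**Theorem 2.** *There is $C_*=C_*(a)$ such that, under (1) and (2), the inequalities $k\log n\ge C_*\,m\log d$ and $n\ge(m\log d)^6$ imply $\mathsf P(\widehat{\mathbb S}_{n,k}=\{S\})\to1$.*

Below, $c$ and $C$ denote positive constants depending only on $a$, and $m$ is sufficiently large. Set
$$\tau:=\sqrt{\log n},\qquad \rho:=\tau/\sqrt m .$$
By (2), $m\le n^a$ and $m^{-1/2}\le\rho\le m^{-(1-a)/2}$.

Besides the Hoeffding, Bernstein and Efron–Stein inequalities [2], we use two standard facts. First,
$$\mathsf P(\chi^2_l\le l-y\sqrt{2l})\le e^{-y^2/2},\qquad y\ge0,\tag{3}$$
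and the left side equals $e^{-(1+o(1))y^2/2}$ if $y\to\infty$ and $y=o(\sqrt l)$ [7, Theorem 3.7.1]. Second, an $l$-dimensional orthogonal projection of the uniform law on a sphere of radius $B$ in $\mathbb R^{m-1}$, $l\le m-3$, has density at most
$$(\sqrt m/B)^l.\tag{4}$$

### Mean and variance of the criterion

Let $\varphi(\eta):=\mathsf E\psi(\xi)$, where $\xi\sim\mathrm{Bin}(k,\frac{1+\eta}2)$. Thus $\varphi$ is increasing and $\varphi(0)=0$.

**Lemma 1.** *For $|\eta|\le1/2$ and all $k\ge1$ one has $c\le\varphi'(\eta)\le C$, $|\varphi''(\eta)|\le C$ and $\mathsf E\psi(\xi)^2\le C(1/k+\eta^2)$.*

*Proof.* Let $p=(1+\eta)/2$, $\xi'\sim\mathrm{Bin}(k-1,p)$ and $\xi''\sim\mathrm{Bin}(k-2,p)$. The first two derivatives of $\mathsf E\psi(\xi)$ in $p$ are
$$k\,\mathsf E\log\Big(1+\frac1{1+\xi'}\Big)\in[\log2,p^{-1}],\qquad -k(k-1)\,\mathsf E\log\Big(1+\frac1{(\xi''+1)(\xi''+3)}\Big)\in[-p^{-2},0],$$
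the second being zero for $k=1$. The Efron–Stein inequality gives $\operatorname{Var}\psi(\xi)\le k\,\mathsf E(1+\xi')^{-2}\le C/k$. □

**Lemma 2.** *For $1\le j\le m$ one has $0\le\gamma_j\le\gamma_0$ on $[0,\infty)$ and $\int_0^1s(\gamma_0-\gamma_j)(s)\,ds\ge cj/m$.*

*Proof.* Shifting a symmetric unimodal law cannot increase the mass of a centered interval. This gives the first claim.

Twice the integral equals $\mathsf E\min(\zeta_j^2,1)-\mathsf E\min(\zeta_0^2,1)$, and the subtracted term is at most $\mathsf E\Lambda^2/m$. For $j\le m/2$ the first term is at least
$$\mathsf E\zeta_j^2-\mathsf E\zeta_j^4\ge(j+\mathsf E\Lambda^2)/m-Cj^2/m^2.$$
This suffices for $j\le c_0m$ with $c_0$ small. For $j>c_0m$ the first term is at least $\mathsf P(|\zeta_j|\ge1)\ge\mathsf P(|\Xi|\ge c_0^{-1/2})$. □

**Lemma 3.** *Let $W$ have $m$ or $m-1$ independent centered Gaussian coordinates with variances in $[1/2,1]$, at least $m/3$ of them equal to $1$. Put $G(r)=\mathsf P(\|w-W\|^2\le r)$. Then $\log G$ is concave and $G'\le C/\sqrt m$. If $\|w\|^2\le2m$, then*
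$$(\log G)'(r)\ge c\sqrt{m^{-1}\log(1/G(r))}\quad\text{whenever }0<G(r)\le1/4,\tag{5}$$
*and $(\log G)'(r)\le C$ for $r\ge m/8$.*

*Proof.* The set $\{(z,r):\|w-z\|^2\le r\}$ is convex, and marginals of log-concave functions are log-concave [14]. So $\log G$ is concave. The coordinates of unit variance contribute a noncentral $\chi^2$ variable. It is a mixture of central ones with at least $m/3$ degrees of freedom, so its density is at most $C/\sqrt m$.

Let $\mu=\mathsf E\|w-W\|^2$. Separating the linear and quadratic parts by the Cauchy–Schwarz inequality gives $\mathsf Ee^{t(\mu-\|w-W\|^2)}\le e^{Cmt^2}$ for $t>0$. Thus $G(\mu-y)\le e^{-cy^2/m}$ for $y\ge0$. The variance is $O(m)$, so the median $r_*$ is at most $\mu+C\sqrt m$. If $0<G(r)\le1/4$, it follows that $0<r_*-r\le C\sqrt{m\log(1/G(r))}$. Concavity on $[r,r_*]$ gives (5).

Finally, the ball of radius $\sqrt m/4$ about $w$ has volume at least $e^{-Cm}$, and the density of $W$ is at least $e^{-Cm}$ on it. Hence $G(m/16)\ge e^{-Cm}$, and concavity gives the last claim. □

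Fix $L$ and take a query $x=(v,w)$. For an independent observation $(Z,Y')$ distributed as $(X_L,Y)$, put
$$A=\langle Z,x\rangle/\|x\|,\qquad B^2=\|Z\|^2-A^2,\qquad \Theta=|A|/B.$$
The pair $(A,B)$ determines $\|Z-x\|$. Call $x$ *regular* if $|v|\le\log m$ and $m/2\le\|x\|^2\le2m$. A standard Gaussian query is regular with probability $1-O(m^{-10})$.

Given an independent sample of size between $n/2$ and $n$, consider the ball centered at $x$ and reaching its $(k+1)$-th neighbor. Let $r$ be its squared radius, $U$ its probability, and $\eta$ the mean of $Y'$ given that $Z$ lies in it. The variable $U$ is a uniform order statistic independent of the query. Given the query $(x,y)$ and $r$, the $k$ neighbors are i.i.d. in the ball. So the number of their responses equal to $y$ is $\mathrm{Bin}(k,\frac{1+y\eta}2)$.

**Lemma 4.** *One has $\|\Theta\|_{L^{\log n}}\le C\rho$, and $|\mathsf E(Y'\mid A,B)|\le C|v|\Theta$ for regular $x$. If also $U\ge n^{-6}$, which has probability at least $1-n^{-10}$, then $|\eta|\le C\rho|v|$.*

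*Proof.* The first bound follows from the moments of the independent variables $A\sim\mathcal N(0,1)$ and $B^2\sim\chi^2_{m-1}$. Given $A$ and $B$, the response $Y'$ is the sign of $Av/\|x\|$ plus a symmetric variable. By (4), that variable has density at most $C\sqrt m/B$ (the case $j=m$ is trivial). This proves the second bound. Hölder's inequality then gives $|\eta|\le C|v|U^{-1/\log n}\|\Theta\|_{L^{\log n}}$. Lastly, $\mathsf P(U<n^{-6})\le\binom n2n^{-12}$. □

Write $\mu_j=\mathsf EF(L)$ for $|L\setminus S|=j$.

**Lemma 5.** *One has $\mu_0\le C\rho$ and $\mu_0-\mu_j\ge c_1\rho j/m$ for $1\le j\le m$, where $c_1=c_1(a)>0$.*

*Proof.* Put $\Psi(\gamma,\eta)=\frac{1+\gamma}2\varphi(\eta)+\frac{1-\gamma}2\varphi(-\eta)$. After a rotation, the law of $(v,w,r)$ does not depend on $j$. We have $\mu_j=\mathsf E\Psi(\gamma_j(v),\eta_j)$ with
$$\eta_j=\frac1U\int_0^\infty\gamma_j(s)\big[G(r-(s-v)^2)-G(r-(s+v)^2)\big]\frac{e^{-s^2/2}}{\sqrt{2\pi}}\,ds,\tag{6}$$
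where $G$ is as in Lemma 3 with $W$ standard. At a cost of $O(m^{-9})$ we restrict to regular $x$ and $U\ge n^{-6}$. Lemmas 1 and 4 then give $\mu_0\le C\rho$.

By symmetry assume $v>0$. Formula (6) gives $0\le\eta_j\le\eta_0$. Since $\gamma_0(v)=\tanh(v\sqrt m/2)$ and $v\le\log m$, we also have $\eta_0\le C\rho v=o(\gamma_0(v))$ uniformly. Hence on $[0,\eta_0]$
$$\partial_\eta\Psi(\gamma_0(v),\eta)\ge c\gamma_0(v)-C\eta\ge c\gamma_0(v)/2.$$
Moreover, $\Psi$ is nondecreasing in $\gamma$ when $\eta\ge0$. Therefore
$$\Psi(\gamma_0(v),\eta_0)-\Psi(\gamma_j(v),\eta_j)\ge c\gamma_0(v)(\eta_0-\eta_j)\ge0.\tag{7}$$

With probability at least $c$ we have in addition $v\in[1/2,1]$ and $U\le4k/n$. Work on this event. A ball of squared radius $m/4$ has Gaussian measure at most $e^{-cm}$, so $r\ge m/4$. Now $cG(r-1)\le U\le G(r)\le CG(r-1)$, the last inequality by Lemma 3. So for $s\in[0,1]$ the value $G(r-(s-v)^2)$ lies between $cU$ and $CU\le Cn^{a-1}$.

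By (5), the bracket in (6) is then at least $cU(1-e^{-c\rho s})\ge cU\rho s$. Lemma 2 yields $\eta_0-\eta_j\ge c\rho j/m$ on this event. Take expectations in (7). □

Next we modify $F$ so that the influence of a point is controlled by its norm. Put
$$\delta=\frac{1-a}{100},\qquad q=\frac kn,\qquad b=\sqrt{2(1-\delta)\log(1/q)},\qquad\omega=\frac{n^{2\delta}}{\sqrt{nk}}.$$
Call $z$ *admissible for* $x$ if
$$\|z\|^2-2\langle x,z\rangle\le m-b\sqrt{6m}\qquad\text{or}\qquad\|x\|^2<m-m/\log m.$$
The admissible points form a ball centered at $x$, or the whole space. Let $\pi(z)$ be the probability that $z$ is admissible for a standard Gaussian query.

If $k\ge100\log m$, obtain $\tilde\psi$ from $\psi$ by replacing it on $[0,k/4]$ with its tangent at $k/4$. Otherwise put $\tilde\psi=\psi$. Then $\tilde\psi\ge\psi$ and $\tilde\psi$ is concave. Its Lipschitz constant $\ell$ is at most $4/k$ in the first case, and at most $100k^{-1}\log m$ in both.

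For a finite sample $\mathcal Z$, let $\sigma$ be the sum of the responses of the $k$ nearest points admissible for $x$, or of all of them if there are fewer. Define the *score*
$$g(x,y;\mathcal Z)=\tilde\psi((k+y\sigma)/2).$$
Adding a point changes $g$ by at most $\ell$, and only if that point is admissible. Let $\tilde F(L)$ be the average score of the $n$ observations, each taken against the other $n-1$.

**Lemma 6.** *(i) For each $x$, a standard Gaussian sample of size at least $n/2$ has fewer than $k$ admissible points with probability at most $\exp(-kn^c)$.*

*(ii) With $\Delta(z)=(m-\|z\|^2)_+/\sqrt{2m}$ and $Z$ standard Gaussian,*
$$\pi(z)\le n^{-10}+e^{-(\sqrt3\,b-\Delta(z))_+^2/4},\qquad \mathsf E\pi(Z)^2\le C\tau q^{3(1-\delta)/2}.$$

*(iii) Uniformly in $L$, $\mathsf E|\tilde F(L)-F(L)|=O(m^{-7})$ and $\operatorname{Var}\tilde F(L)\le\omega$.*

*Proof.* (i) We may assume $\|x\|^2\ge m-m/\log m$. Let $b_1^2=2(1-2\delta/3)\log(1/q)$. Suppose that $B^2\le m-b_1\sqrt{2m/3}$ and $0\le A-b_1\sqrt{2/3}\le1$. Then
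$$\|Z\|^2-2\langle x,Z\rangle\le m-(1-o(1))b_1\sqrt{6m},$$
so $Z$ is admissible. This event has probability $\exp\{-(1+o(1))(b_1^2/6+b_1^2/3)\}\ge q^{1-\delta/2}$. Apply the binomial lower tail bound.

(ii) By (3), the second alternative in the definition has probability at most $n^{-10}$. The first has the probability that a standard normal variable exceeds $(\|z\|^2-m+b\sqrt{6m})/(2\|z\|)$. This level increases with $\|z\|$. For $\|z\|^2\le m$ and $\Delta(z)\le\sqrt3b$ it is at least $(\sqrt3b-\Delta(z))/\sqrt2$. The first bound follows. Using (3) again,
$$\mathsf E\pi(Z)^2\le2n^{-20}+2\int_0^\infty y\,e^{-y^2/2-(\sqrt3b-y)_+^2/2}\,dy\le Cb\,e^{-3b^2/4}.$$

(iii) The $i$-th terms of $F$ and $\tilde F$ differ only if admissible points are too few, or if $k\ge100\log m$ and $\xi_i<k/4$. By Lemma 4 and Hoeffding's inequality, the latter event has probability at most $e^{-0.08k}+O(m^{-10})$. The difference is at most $\log(k+1)$, which gives the first claim.

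Given $X_L^1$, the number of other observations for which it is admissible is $\mathrm{Bin}(n-1,\pi(X_L^1))$. The Efron–Stein inequality therefore gives $\operatorname{Var}\tilde F\le C\ell^2n^{-1}(k^2+n^2\mathsf E\pi^2)$. By (ii) this is at most $\omega$. □

### The lower bound

*Proof of Theorem 1.* By (2), $\omega=o(1/m)$. Lemmas 5 and 6 provide a constant $C_0=C_0(a)$ such that
$$\mu_0\le C_0\rho,\qquad \mathsf P(F(S)\le C_0\rho)\to1.\tag{8}$$
We construct a better set from $S'=\{1,\dots,m-j\}$ and $j=\lfloor m/2\rfloor$ irrelevant features. In this proof $V$ is the normalized sum of the coordinates in $S'$.

Let $C_1$ and an integer $D\ge81$ be constants to be chosen. Constants $c_D,C_D$ and the symbols $O,o$ may depend on them. Put
$$h=Dk,\qquad \varepsilon=C_1\rho,\qquad J=\lceil(1+m/k)\log^5m\rceil,\qquad p_0=2Jh/n.$$
Then $n^{-1}\le p_0\le n^{-(1-a)/2}$. Choose $t>0$ so that the event $\mathcal E=\{t\le YV\le t+1\}$ has probability $p_0$. This probability lies between $\mathsf P(t\le V\le t+1)$ and twice that value, so $c\tau\le t\le2\tau$.

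*Step 1: ideal hubs.* An *ideal hub* is a copy of $(X_{S'},Y)$ conditioned on $\mathcal E$, completed by $j$ independent $\mathcal N(0,1-\varepsilon)$ coordinates. It has response $Y'$ and position $(Y's,W)$. Here $Y'$ is a uniform sign, $s\in[t,t+1]$, $W$ is as in Lemma 3, and the three are independent.

Take $h$ independent ideal hubs and an independent ordinary query $((v,w),Y)$. Define $\xi,r,U,\eta$ as before, with the hubs as the sample. Averaging over $s$, put $U_\pm=\mathsf E_sG(r-(s\mp v)^2)$. Then
$$U=\frac{U_++U_-}2\sim\mathrm{Beta}(k+1,h-k),\qquad\eta=\frac{U_+-U_-}{U_++U_-}.$$
Since $0\le G'\le C/\sqrt m$,
$$v\eta\ge0,\qquad|\eta|\le C\rho|v|/U.\tag{9}$$

With probability at least $c$ we have $v\in[1/2,1]$, $\|w\|^2\le2m$ and $U\le4/D$. On this event $G(r-(s-v)^2)\le U_++C\rho\le9/D$ for all $s\in[t,t+1]$. By (5),
$$U_-\le U_+\exp\{-ct\sqrt{m^{-1}\log D}\},$$
and hence $\eta\ge c\rho\sqrt{\log D}$. Since $\gamma_j(v)\ge c$ for $v\ge1/2$, and $\gamma_j(v)\eta\ge0$ always,
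$$\mathsf E(Y\eta)=\mathsf E(\gamma_j(v)\eta)\ge c\rho\sqrt{\log D}.\tag{10}$$

Next we bound the errors. We have $\mathsf EU^{-1}=D$ and $\mathsf P(U\le y)\le(eDy)^{k+1}$. Consider the event
$$|v|\le\log m,\qquad U\ge D^{-1}\rho\log^2m.$$
Its complement contributes $O(\rho^2\log^4m)$ to each of $\mathsf E|\eta|$, $\mathsf E|\psi(\xi)|$ and $\mathsf E\psi(\xi)^2$. On the event itself, (9) gives $\eta=o(1)$. The contribution of the event to $\mathsf E\eta^2$ is $O(\rho^2\log m)$, because $\mathsf P(U\le y)\le(eDy)^2$. Also, by (9), queries satisfying $\mathcal E$ contribute $O(p_0\tau\rho)=o(\rho)$ to (10).

Let $R$ be the conditional mean of $\psi(\xi)$ given the hubs and given that the query satisfies $\mathcal E^c$. Lemma 1 now yields
$$\mathsf ER\ge c\rho\sqrt{\log D}-o(\rho),\qquad \mathsf ER^2\le\mathsf E(\psi(\xi)^2\mid\mathcal E^c)\le C_D(k^{-1}+\rho^2\log^4m).\tag{11}$$
Fix $D$ so that $\mathsf ER\ge2(C_0+2)\rho$. By the Cauchy–Schwarz inequality,
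$$\mathsf P(R\ge(C_0+2)\rho)\ge\frac{(\mathsf ER)^2}{4\mathsf ER^2}\ge\frac{c_D}{m/k+\log^4m}.\tag{12}$$

A query satisfying $\mathcal E$ has $Y\eta\ge0$ by (9). So its $\xi$ stochastically dominates $\mathrm{Bin}(k,\frac12)$, and the negative part of $\psi(\xi)$ satisfies
$$\mathsf E(\psi(\xi)_-^2\mid\mathcal E)\le C/k.\tag{13}$$
The same holds with $h-1$ hubs.

*Step 2: finding ideal hubs in the data.* Let $I$ be the set of indices of observations satisfying $\mathcal E$. With probability tending to one, $Jh\le|I|\le4Jh$. Condition on such an $I$ and fix disjoint sets $H_1,\dots,H_J\subset I$ of size $h$.

We use rejection sampling, as in channel simulation [8]. Form $j$ disjoint groups of irrelevant columns, each of size $K=\lfloor(d-m)/j\rfloor\ge\sqrt d$. Let $f$ be the density of $P_\varepsilon=\mathcal N(0,(1-\varepsilon)I_h)$ with respect to $\mathcal N(0,I_h)$. For each $l\le J$, scan every group and accept a column with probability $\min(1,f/\sqrt K)$, where $f$ is evaluated at its entries in the rows $H_l$. Keep the first accepted column of each group, or the first column if none is accepted. Together with $S'$, these columns form a set $L_l$.

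A direct computation gives
$$\int f^{12}\,dP_\varepsilon=(1-\varepsilon)^{-6h}(1+12\varepsilon)^{-h/2}\le e^{40\varepsilon^2h}=\exp\Big\{40C_1^2D\,\frac{k\log n}m\Big\}\le d,$$
provided $c_*=1/(40C_1^2D)$. Hence $P_\varepsilon(f>\sqrt K)\le dK^{-6}\le m^{-4}$.

The entries of an accepted column in the rows $H_l$ have density proportional to $\min(f,\sqrt K)$. Their law is therefore within $m^{-4}$ of $P_\varepsilon$ in total variation. A group has no accepted column with probability at most $e^{-\sqrt K/2}$. Since $Jjm^{-4}\to0$, we can couple the observations in $H_l$, restricted to $L_l$, with $h$ ideal hubs, so that they coincide for all $l$ with probability tending to one.

The $l$-th selection and coupling use only the rows $H_l$ and independent auxiliary randomness. Thus the $J$ ideal families are independent, and the $l$-th selection does not affect the law of the other rows. Let $R_l$ be the value of $R$ for the $l$-th family. By (12) and the choice of $J$,
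$$\mathsf P\big(\max_lR_l\ge(C_0+2)\rho\big)\to1.\tag{14}$$

*Step 3: all neighbors are hubs.* Consider the sample restricted to $L_l$, with the ideal hubs in the rows $H_l$. By Bernstein's inequality there is an absolute constant $C_2$ such that, with probability at least $1-n^{-2}$:

- inner products of distinct points are at most $C_2\tau\sqrt m$ in absolute value;
- squared norms are within $C_2\tau\sqrt m$ of $m-\varepsilon j$ for hubs, and of $m$ for the other points.

(The coordinate along $u$ contributes only $O(\tau^2)$.) Take $C_1=20C_2$, so that $\varepsilon j>6C_2\tau\sqrt m$. Then every point is closer to each hub than to any other non-hub. Since $J\le n$, this holds for all $l$ with probability tending to one.

*Step 4: the value of the criterion.* On these events $nF(L_l)=\sum_i\psi_{l,i}$, where $\psi_{l,i}$ is the value of $\psi(\xi)$ for observation $i$ against the ideal hubs indexed by $H_l\setminus\{i\}$.

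Given these hubs, the terms with $i\notin I$ are i.i.d. with mean $R_l$. By (11), their average $\bar\psi_l$ satisfies
$$\rho^{-2}\,\mathsf E\max_l(\bar\psi_l-R_l)^2\le C_D\,n^{-1}(1+m/k)^2\log^9m.$$
For the remaining terms, (13) gives
$$\rho^{-2}\,\mathsf E\max_l\Big(\frac1n\sum_{i\in I}(\psi_{l,i})_-\Big)^2\le\frac{CmJ}k\Big(\frac{4Jh}n\Big)^2\le C_D\Big(\frac{mk}{n^2}+\frac{m^4}{(nk)^2}\Big)\log^{15}m.$$
Both bounds tend to zero by (2). Together with (14), this shows that
$$\mathsf P\big(\max_lF(L_l)\ge(C_0+1)\rho\big)\to1.\tag{15}$$
Comparison with (8) proves the theorem. □

### The upper bound

The gap in Lemma 5 can be as small as $\rho/m$, while a single hub can change a score by about $1/k$. The next lemma rests on the fact that its effect, averaged over queries, is smaller by a factor $\rho$.

**Lemma 7.** *There is $\kappa=\kappa(a)\in(0,1)$ with the following property. If $n\ge N^6$ and $\liminf k\log n/N>0$, then for all $L$ and all $0<\lambda\le\min(N^{3/2},\kappa k\tau\sqrt m)$,*
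$$\mathsf E\exp\{\lambda(\tilde F(L)-\mathsf E\tilde F(L))\}\le C.$$

*Proof.* Put $\theta=\lambda/k$. The assumptions give $k\ge\rho^{-2}\ge100\log m$, so $\ell\le4/k$. They also give
$$\lambda\le n^{1/4},\qquad\theta\le\tau n^{1/12},\qquad N^3\omega=O(\tau n^{2\delta-1/12})\to0.\tag{16}$$
Constants below do not depend on $\kappa$.

*Step 1: separating queries from the sample.* We use stability under deletion, an idea going back to [16]. Let $I$ be a uniform random subset of $\{1,\dots,n\}$ of size $s=\lceil\sqrt n\rceil$. Let $F_I$ be the average score of the observations in $I$ against the remaining sample $\mathcal Z$.

Given $i\in I$, on average at most $ks/n$ of the neighbors used for $i$ belong to $I$. So $|\tilde F-\mathsf E_IF_I|\le4s/n$, where $\mathsf E_I$ averages over $I$ only. Let $R(\mathcal Z)$ be the mean score of a fresh query against $\mathcal Z$. Jensen's inequality and Hoeffding's lemma give
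$$\mathsf Ee^{\lambda(\tilde F-\mathsf E\tilde F)}\le e^{8\lambda s/n+2\lambda^2/s}\,\mathsf Ee^{\lambda(R-\mathsf ER)}\le C\,\mathsf Ee^{\lambda(R-\mathsf ER)}.$$

*Step 2: ordinary points.* If $\lambda\le k$, call every point ordinary. If $\lambda>k$, call $z$ a *hub* when $\Delta(z)>\sqrt{2.2}\,\tau$, and ordinary otherwise. By (3), a hub has probability at most $n^{-1.1}$.

In the second case $q\le n^{-3/4}$, so $\sqrt3b\ge2.11\tau$. Lemma 6(ii) gives $\pi(z)\le2n^{-0.098}$ for ordinary $z$. Thus $\theta\pi(z)\le1$ for ordinary $z$ in both cases.

Condition on the indices and values of the hub observations in $\mathcal Z$. Denote this collection by $H$ and its size by $h$. The other observations are then i.i.d. and ordinary. Removing a point $z$ changes $R$ by at most $4\pi(z)/k$. So the Doob martingale differences of $\lambda R$ are bounded by $8$ and have conditional variances at most $C\theta^2\mathsf E\pi^2$. By Lemma 6(ii) and (16),
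$$\mathsf E\big(e^{\lambda(R-\mathsf E(R\mid H))}\mid H\big)\le e^{Cn\theta^2\mathsf E\pi^2}\le e^{C\lambda^2\omega}\le2.\tag{17}$$
This proves the lemma if $\lambda\le k$. From now on $\lambda>k$.

Let $\mathcal Z'$ be a fresh unconditioned sample of size $n-s$. For fixed $H$ put $\bar R(H)=\mathsf ER(H\cup\mathcal Z')$, so that $\bar R(\varnothing)=\mathsf ER$. The ordinary observations can be coupled with unconditioned ones with at most $n^{-0.1}$ replacements on average. Each of $h$ further points changes the mean by at most $4\mathsf E\pi/k$, and $\mathsf E\pi\le n^{-1/2}\le\rho$ by Lemma 6(ii). Hence
$$\mathsf E(R\mid H)\le\bar R(H)+C(n^{-0.1}+h\rho)/k.\tag{18}$$

*Step 3: the effect of a fixed collection of hubs.* Write $(X,Y)$ for the fresh query in $\mathbb R^m$, with $X=(V,w)$. By Lemma 6(i), we may ignore admissibility in $\bar R$ at a cost of $Ce^{-n^c}$, uniformly in $H$.

Let $\sigma_0$ and $\sigma_H$ be the sums of responses of the $k$ nearest neighbors of $X$ in $\mathcal Z'$ and in $H\cup\mathcal Z'$. Then $|\sigma_H-\sigma_0|\le2h$. The function $\tilde\psi$ is concave and its derivative is $16k^{-2}$-Lipschitz. So adding $H$ raises the score by at most
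$$\tfrac12\tilde\psi'(k/2)\,Y(\sigma_H-\sigma_0)+Ch|\sigma_0|/k^2.$$
By Lemma 4, $\mathsf E|\sigma_0|\le\sqrt k+k\mathsf E|\eta|\le Ck\rho$.

Write $\sigma_H-\sigma_0=T-T'$. Here $T$ sums the responses of the points of $H$ among the neighbors, and $T'$ sums those of the at most $h$ displaced points of $\mathcal Z'$. The displaced set is determined by distances. Conditioning on the query and all the pairs $(A,B)$, Lemma 4 gives
$$|\mathsf E(YT')|\le Ch\,\mathsf E\max_{\mathcal Z'}\Theta+O(hm^{-10})\le Ch\rho.$$

To bound $\mathsf E(YT)$, reflect $X$ and the positions in $\mathcal Z'$ in the hyperplane $u^\perp$, keeping $H$ fixed. This preserves the law of the positions and changes the sign of $V$. If $T^*$ is the new value of $T$, then $\mathsf E(YT)=\frac12\mathsf E[\gamma_j(V)(T-T^*)]$.

Under the reflection, distances to $\mathcal Z'$ do not change. The squared distance to $z=(v_z,w_z)\in H$ changes by $4Vv_z$. Let $r$ be the $k$-th smallest squared distance from $X$ to $H\cup\mathcal Z'$, and let $M_0$ count the $z\in H$ with $|\|X-z\|^2-r|\le4|Vv_z|$. At most $M_0$ points cross the level $r$. Restoring the number of neighbors to $k$ affects at most $M_0$ more. Hence $|T-T^*|\le2M_0$ and $\mathsf E(YT)\le\mathsf EM_0$.

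We now remove the dependence of $r$ on the positions of the hubs. Let $r_i$ be the $i$-th smallest squared distance from $X$ to $\mathcal Z'$, with $r_i=0$ for $i\le0$. Then $r\in[r_{k-h},r_k]$. Let $\Gamma$ be the grid of step $\tau$ in this interval starting at its left end. Put
$$\chi(X,e,z)=\mathbb I\{|\|X-z\|^2-e|\le\tau+4|Vv_z|\},\qquad M=\max_{e\in\Gamma}\sum_{z\in H}\chi(X,e,z).$$
Then $M_0\le M\le h$, and $\Gamma$ depends on $H$ only through $h$. Combining these estimates with (16) and (18), we obtain
$$\lambda(\mathsf E(R\mid H)-\mathsf ER)\le1+C_3\theta\,(h\rho+\mathsf EM),\tag{19}$$
where $\mathsf EM$ is taken with $H$ fixed and $C_3=C_3(a)$.

The grid is small. Let $U_i$ be the Gaussian measure of the ball of squared radius $r_i$ about $X$. The event $\mathcal G=\{\|X\|^2\le2m,\ U_k\le1/4\}$ has probability at least $1-e^{-cm}$. If $h\le k/2$, then (5) gives $r_k-r_{k-h}\le C\sqrt m\log(U_k/U_{k-h})$ on $\mathcal G$, and
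$$\mathsf E\log(U_k/U_{k-h})=\sum_{i=k-h}^{k-1}i^{-1}\le2h/k.$$
If $h>k/2$, use $r_k\le6m$ on $\mathcal G$ and $\log m\le1/\rho$. In both cases
$$\mathsf E(\mathbb I_{\mathcal G}\log|\Gamma|)\le Ch/(k\rho)\le Ch\rho.\tag{20}$$

*Step 4: averaging over the hubs.* Put $\nu=\lceil C_3\kappa\tau\sqrt m\rceil\ge C_3\theta$. Then $\nu=o(m)$ and $\nu\rho\le C\kappa\log n$. Take $\nu$ independent copies of $(X,\mathcal Z')$, with queries $X_i=(V_i,w_i)$ and corresponding $\Gamma_i$ and $M_i$. Let $\mathcal A$ be the event that:

- every copy satisfies $\mathcal G$;
- $\sum_i|V_i|\le2\nu$;
- each $w_i$ is at distance at least $\sqrt m/2$ from the span of its predecessors.

Then $\mathsf P(\mathcal A^c)\le2\nu e^{-cm}+e^{-c\nu}\le\rho$. By (20),
$$\nu\,\mathsf EM\le\mathsf E\Big(\sum_i(M_i-\log|\Gamma_i|)\Bigm|\mathcal A\Big)+C\nu h\rho.$$
Apply Jensen's inequality and bound each maximum by a sum. This gives
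$$e^{\nu(h\rho+\mathsf EM)}\le n^{C\kappa h}\,\mathsf E\Big(\prod_{z\in H}\exp\sum_{i\le\nu}\chi(X_i,e_i,z)\Bigm|\mathcal A\Big),\tag{21}$$
where the $e_i$ are drawn independently and uniformly from $\Gamma_i$.

Fix all $X_i$ and $e_i$ on $\mathcal A$, and let $Z=(v_z,w_z)$ be standard Gaussian. Condition on $v_z$ and on a value of $\|w_z\|\ge\sqrt m/2$. The equality $\chi(X_i,e_i,Z)=1$ confines $\langle w_i,w_z\rangle$ to an interval of length $\tau+4|V_iv_z|$. By (4) and the last condition in $\mathcal A$, any $l$ of these inner products have joint density at most $(4/\sqrt m)^l$. Expanding the product $\prod_i(1+2\chi(X_i,e_i,Z))$, we see that the conditional mean of $\exp\sum_i\chi(X_i,e_i,Z)$ is at most
$$\prod_i\Big(1+\frac{8(\tau+4|V_iv_z|)}{\sqrt m}\Big)\le\exp\{C\kappa\tau(\tau+|v_z|)\}.$$

A hub satisfies $\|w_z\|^2<m-\tau\sqrt{4.4m}$. This event is independent of $v_z$ and has probability at most $2n^{-1.1}$. The values $\|w_z\|<\sqrt m/2$ contribute at most $e^{\nu-cm}\le n^{-2}$. Consequently,
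$$\mathsf E\Big(\mathbb I\{Z\text{ is a hub}\}\exp\sum_i\chi(X_i,e_i,Z)\Big)\le Cn^{-1.1+C\kappa}.$$

Integrate (21) over $h$ independent observations restricted to be hubs, and sum over their possible index sets. With (17) and (19) this yields
$$\mathsf Ee^{\lambda(R-\mathsf ER)}\le C\sum_{h\ge0}\binom nh\big(Cn^{-1.1+C\kappa}\big)^h.$$
The sum is bounded once $\kappa$ is small enough. □

*Proof of Theorem 2.* Take $C_*=8/(c_1\kappa)$ and $\lambda=8N/(c_1\rho)$. Lemma 7 applies. For $|L\setminus S|=j\ge1$ it gives
$$\mathsf P\Big(\tilde F(L)-\mathsf E\tilde F(L)\ge\frac{c_1\rho j}{2m}\Big)\le Cd^{-4j}.$$
There are at most $d^{2j}$ such sets. So with probability tending to one, none of these events occurs.

By Lemma 6(i), $F(L)\le\tilde F(L)$ for all $L$ outside an event of probability at most $nd^m\exp(-kn^c)\to0$. Lemmas 5 and 6(iii) now imply that, with probability tending to one,
$$\max_{L\ne S}F(L)\le\mu_0-\frac{c_1\rho}{3m}.$$
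On the other hand, $\omega=o(m^{-3})$ by (16). Lemma 6(iii) then gives $F(S)=\mu_0+o_{\mathsf P}(\rho/m)$, and the theorem follows. □

## 4. Choice of the number of neighbors

We return to the two choices of $k$ made in [10].

**Corollary.** *Assume (1), and let $N=m\log d$.*

*(i) Assume (2) and $k\propto n^\alpha$, $0<\alpha<1$. There are constants $c',C'>0$, depending on $a$, $\alpha$ and the constants in $\propto$, with the following properties. If $n\le c'(N/\log N)^{1/\alpha}$, then $\mathsf P(S\in\widehat{\mathbb S}_{n,k})\to0$. If $\alpha<1/6$ and $n\ge C'(N/\log N)^{1/\alpha}$, or if $\alpha\ge1/6$ and $n\ge N^6$, then $\mathsf P(\widehat{\mathbb S}_{n,k}=\{S\})\to1$.*

*(ii) Let $k$ and $\varepsilon\in(0,1)$ be fixed. If $d\ge m^2$ and $m^{2+\varepsilon}\le n\le\exp(m^{1-\varepsilon})$, then $\mathsf P(S\in\widehat{\mathbb S}_{n,k})\to0$.*

*Proof.* For $n=t(N/\log N)^{1/\alpha}$ with $t$ fixed, one has $n^\alpha\log n\sim t^\alpha N/\alpha$. Such $n$ exceeds $N^6$ when $\alpha<1/6$. For $\alpha\ge1/6$ and $n\ge N^6$ one has $k\log n/N\to\infty$. Thus (i) follows from Theorems 1 and 2. In (ii), condition (2) holds with $a=\max(1-\varepsilon,2/(2+\varepsilon))$, and $k\log n=o(N)$. □

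If $m^2\le d\le e^m$ and $k\propto n^\alpha$, then sample sizes of order $(N/\log N)^{1/\alpha}$ satisfy (2) with a suitable $a$. So for every $\alpha\in(0,1)$ the procedure fails at sample sizes exceeding the optimal order $N$ by a power of $N$.

The search over subsets is responsible for this failure. Under (2) and $n\ge m^7$ one has $\omega=o(m^{-3})$ for every $k\ge1$. Lemmas 5 and 6 then show that $\mathsf P(F(S)>F(L))\to1$ for any nonrandom choice of $L\ne S$.

The threshold in $k$ has been matched only for $n\ge N^6$. For $\alpha\ge1/6$ our two bounds on the sample size differ, and its exact order remains open.
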